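\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic,hyperref}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CV}{\overline{\text{CV}}}
\newcommand{\ACV}{\overline{\text{ACV}}}
\newcommand{\EACV}{\overline{\text{EACV}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On Generalizability after Tuning\\ as Many Regularizers as Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a learner that tunes its regularizer by gradient descent on approximate leave-one-out cross validation (ALOOCV), with as many hyperparameters as samples. Existing guarantees for ALOOCV require the hyperparameters to be fixed or few. We show that this restriction cannot be dropped: in ridge regression with one penalty per feature, a single gradient step makes even exact leave-one-out cross validation inconsistent, and the criterion can report a gain while the true risk rises. We then develop an end-to-end ALOOCV, which removes each sample from the entire tuning procedure using one run of that procedure. When the dimension is comparable to the sample size $n$, this raises the cost of tuning by only a constant factor. For every fixed-length composition of smooth convex fits, leverage computations and entrywise maps, we prove that it estimates the out-of-sample risk with mean squared error $O(1/n)$. The features need only be sub-Gaussian, and no model is assumed for the labels. For long runs, the bound is logarithmic in the length and polynomial in an amplification factor of the run. The result yields a stopping rule for hyperparameter descent that matches the best iterate.
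\end{abstract}

\section{Introduction}
A learner observes i.i.d.\ samples $z^n=\{z_i\}_{i\in[n]}$, where $z_i=(x_i,y_i)$ consists of a feature vector in $\R^p$ and a label. It fits a parameter vector by regularized empirical risk minimization,
\[
\widehat\theta_\lambda(z^n)\in\arg\min_\theta\ \sum_{i\in[n]}\ell(y_i,x_i^\top\theta)+\lambda^\top\mathbf r(\theta).
\]
The learner has to choose the vector $\lambda$, and it has to report how well the resulting model predicts. Leave-one-out cross validation (LOOCV) is used for both tasks, at the price of $n$ additional fits. Beirami, Razaviyayn, Shahrampour and Tarokh~\cite{BRST} replaced each of these fits by one Newton step, which gives approximate LOOCV (ALOOCV), and used it to tune $\lambda$ by gradient descent. They reported that this works even when the number of hyperparameters is comparable to $n$. Their example is ridge regression with a separate penalty for each feature.

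This leaves a basic question open: how well does the tuned model generalize? Every sample has helped to choose $\lambda$, so no sample is held out any more. One can repeat the whole tuning procedure without each sample in turn, but this brings back the factor of $n$ that ALOOCV was designed to save. One can hold out a fixed fraction of the data, but in high dimensions this measures the risk of a different model~\cite{RM,ZRM}.

\medskip
\noindent{\bf Contribution:}
Our main contribution is an ALOOCV for entire learning procedures, which we call end-to-end ALOOCV. It applies to any composition of regularized fits, leverage computations and smooth entrywise maps. Theorem~\ref{thm:main} shows that it recovers, from a single run, the outputs of the $n$ runs that each omit one sample, and that it estimates the out-of-sample risk at the rate $n^{-1/2}$. The dimension and the number of hyperparameters may be proportional to $n$. The features may have dependent coordinates, the labels are arbitrary, and the tuning objective need not be convex. Theorem~\ref{thm:tuning} applies this to gradient descent on ALOOCV and gives an oracle inequality for early stopping.

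Our second contribution is an exact account of the first tuning step in the ridge example of~\cite{BRST}. Start from the best common penalty and take a step of size $\alpha$. Theorem~\ref{thm:slope} shows that, to first order in $\alpha$,
\[
\text{the risk changes by } -c_1\Delta_4\,\alpha,\qquad \text{LOOCV changes by } -(c_1\Delta_4+c_2)\,\alpha,
\]
where $c_1,c_2>0$ and $\Delta_4$ is the excess fourth moment of the true coefficients. A small step therefore helps when $\Delta_4>0$ and hurts when $\Delta_4<0$. LOOCV reports a gain in both cases and is inconsistent in both. End-to-end ALOOCV is consistent and tells the two cases apart (Theorem~\ref{thm:ridge}).

\medskip
\noindent{\bf Related work:}
The analysis in~\cite{BRST} keeps $p$ and $\lambda$ fixed. Rahnama Rad and Maleki~\cite{RM} treated $p$ proportional to $n$, and nonsmooth penalties were added in~\cite{Auddy,Lin}. Bellec~\cite{Bellec} obtains the rate $n^{-1/2}$ for general strongly convex penalties under Gaussian designs. In these results the penalty does not depend on the data. Guarantees that survive tuning are known for a scalar penalty~\cite{Patil,WKM} and, for split-sample validation, with a remainder that grows with the number of hyperparameters~\cite{FS}. Overfitting of the leave-one-out criterion was documented empirically by Cawley and Talbot~\cite{CT}. The effect of tuning has been analyzed for Stein's risk estimate in~\cite{TR} and in fixed dimension in~\cite{DHH}. We know of no earlier single-run estimator that is proved consistent after a number of hyperparameters proportional to $n$ has been tuned by cross validation.

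The idea of carrying a linearized deletion along the iterations of an algorithm is due to Luo, Ren and Barber~\cite{LRB}, who apply it to gradient methods for a fixed objective. In high dimensions, Bellec and Tan~\cite{BT} and Han and Xu~\cite{HX} estimate the risk along first-order iterations, for designs that are Gaussian or have independent entries. Hyperparameter descent is not such an iteration: each step solves a training problem and then uses the entries of an inverse Hessian. Our proof compares the run with one that never saw the sample, following~\cite{EK,MWCC}. The additional ingredient is that every step, including those that involve inverse Hessians, has a linearization error controlled by the squared $\ell_4$ norm of the perturbation.

\section{Problem Setup}
Let $X$ be the $n\times p$ matrix with rows $x_i^\top$. Put $N=n+p$ and
\[
A\triangleq\begin{pmatrix}X\\ I_p\end{pmatrix},\qquad\text{with rows } a_1^\top,\dots,a_N^\top .
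\]
The first $n$ entries of a vector in $\R^N$ are its sample entries, and the others are its feature entries. Thus $A\theta$ lists the fitted values followed by the coefficients. We write $\|\cdot\|$ for the Euclidean or operator norm and $\circ$ for the entrywise product. For a matrix, $\diag$ is the vector of diagonal entries, and for a vector it is the corresponding diagonal matrix.

\begin{definition}[pipeline]\label{def:pipe}
Fix $\kappa>0$. A pipeline of length $T$ computes vectors $o^1,\dots,o^T\in\R^N$. Each step reads some of the earlier vectors, possibly none. Let $\zeta_k$ be the list of their $k$-th entries. The step produces its output $o$ in one of four ways.
\begin{enumerate}[(i)]
\item Entrywise map: $o_k=f_k(\zeta_k)$.
\item Mixing: the feature entries of $o$ are a fixed matrix $\Gamma$ times the feature entries of one earlier vector, and the sample entries are zero.
\item Fit: $o=A\theta$, where $\theta$ is the unique solution of
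\begin{equation}\label{eq:fit}
\kappa\theta+\sum_{k\in[N]}a_k\,\varphi_k(a_k^\top\theta;\zeta_k)=0,
\end{equation}
and each score $\varphi_k$ is continuous and nondecreasing in its first argument.
\item Leverage: $o=\diag P$ or $o=\diag Q$, where
\begin{equation}\label{eq:PQ}
P=A(\kappa I+A^\top DA)^{-1}A^\top,\qquad Q=PBP,
\end{equation}
and $D$ and $B$ are diagonal with entries $d_k(\zeta_k)\ge0$ and $b_k(\zeta_k)$.
\end{enumerate}
The functions may change from step to step. Those with index $k\le n$ may depend measurably on $z_k$, and the others are deterministic. The last step is a fit, and its solution $\widehat\theta(z^n)$ is the output.
\end{definition}

Equation~\eqref{eq:fit} is the optimality condition of a convex problem whose losses and penalties may depend on everything computed before. It also covers linear systems in the Hessian. Iteratively reweighted penalties and the relevance updates of~\cite{Tipping}, with a floor on the penalty, are pipelines. Section~\ref{sec:tuning} shows that gradient descent on ALOOCV is one too.

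\begin{definition}[deleted run/out-of-sample risk]
The $i$-th deleted run is the same pipeline with row $i$ of $A$ and entry $i$ of every vector removed. Its output $\widehat\theta(z^{n\setminus i})$ does not depend on $z_i$. Given a test loss $\psi$, the out-of-sample risk of $\theta$ is $\mc L(\theta)\triangleq E\{\psi(y,x^\top\theta)\}$, where the expectation is over a fresh sample.
\end{definition}

Our goal is to estimate $\mc L(\widehat\theta(z^n))$ without carrying out the deleted runs.

\section{End-to-End Approximate Leave-One-Out Cross Validation}
Fix $i\in[n]$. Alongside each vector $o$ of the run we compute a vector $\dot o$ that predicts its change when sample $i$ is deleted. All derivatives and matrices below are evaluated on the full run.

\begin{definition}[end-to-end ALOOCV]\label{def:eacv}
Given the predicted changes $\dot\zeta$ of the inputs of a step, define $\dot o$ as follows, and then set its entry $i$ to zero.
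\begin{enumerate}[(i)]
\item Entrywise map: $\dot o_k=\nabla f_k^\top\dot\zeta_k$.
\item Mixing: apply the same linear map to $\dot\zeta$.
\item Fit: $\dot o=A\dot\theta$, where
\begin{equation}\label{eq:dotfit}
\dot\theta=H_i^{-1}\Big(x_i\varphi_i-\sum_{k\ne i}a_k\,\nabla_\zeta\varphi_k^\top\dot\zeta_k\Big),
\qquad H_i=\kappa I+\sum_{k\ne i}\varphi_k'\,a_ka_k^\top ,
\end{equation}
and $\varphi_k'$ is the derivative in the first argument.
\item Leverage: with $\dot d_k=\nabla d_k^\top\dot\zeta_k$ and $\dot b_k=\nabla b_k^\top\dot\zeta_k$, set respectively
\begin{equation}\label{eq:dotlev}
\dot o=-(P\circ P)\dot d\qquad\text{or}\qquad \dot o=(P\circ P)\dot b-2(P\circ Q)\dot d .
\end{equation}
\end{enumerate}
Let $\widetilde\theta^{(i)}\triangleq\widehat\theta(z^n)+\dot\theta$, with $\dot\theta$ taken from the last step. The end-to-end ALOOCV estimator is
\[
\EACV\triangleq\frac1n\sum_{i\in[n]}\psi\big(y_i,x_i^\top\widetilde\theta^{(i)}\big).
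\]
\end{definition}

For a pipeline that consists of one fit, this is the ALOOCV of~\cite{BRST}. In general, the vectors $\dot o$ for all $i$ can be stored as the columns of an $N\times n$ matrix. Each $H_i$ is a rank-one modification of the same Hessian. By the Sherman--Morrison formula, a step with a bounded number of inputs therefore costs a bounded number of matrix inversions and products of size at most $N$. When $p$ is comparable to $n$ this is $O(n^3)$, the order of one direct computation of the leverages in ALOOCV.

The accuracy of the estimator depends on how much the pipeline magnifies small perturbations.

\begin{definition}[amplification]
For $s\le t$, let $R_{ts}$ be the linear map that sends a vector added to $\dot o^s$, with entry $i$ equal to zero, to the resulting change of $\dot o^t$. In particular $R_{tt}=I$. The amplification of the run for sample $i$ is
\[
K_i\triangleq\max_{t\le T}\sum_{s\le t}\|R_{ts}\| .
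\]
\end{definition}

\begin{assumption}\label{as:main}
There is a constant $L\ge2$ with the following properties.
\begin{enumerate}[(a)]
\item The sub-Gaussian norm of the features satisfies $\|v^\top x\|_{\psi_2}^2\le v^\top\Sigma v$ for all $v$, where $\|\Sigma\|\le L/n$ and $\tr\Sigma\le L$.
\item Each step reads at most $L$ vectors, $\kappa\ge1/L$ and $\|\Gamma\|\le L$. The functions $f_k,\varphi_k,d_k,b_k$ are $C^2$, with first and second derivatives bounded by $L$. Also $|d_k|,|b_k|\le L$ for all $k$, and $|\varphi_k|\le L$ for $k\le n$.
\item The test loss is bounded by $L$ and is $L$-Lipschitz in its second argument.
\end{enumerate}
\end{assumption}

Part (a) is the usual high-dimensional scaling. It holds when $p=O(n)$ and $\sqrt n\,x$ is sub-Gaussian, and it allows larger $p$ if the effective dimension is $O(n)$. The letter $C$ denotes a constant that may change from line to line and is bounded by a universal power of $L$. It does not depend on $n$, $p$ or $T$.

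\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold.
\begin{enumerate}[(a)]
\item There are random variables $\xi_i\ge1$ with $E\xi_i^4\le C\log^2(2T)$ such that, outside an event of probability $e^{-n}$, every $i$ with $K_i^2\xi_i\le n^{1/4}/C$ satisfies
\begin{align}
\|\widehat\theta(z^{n\setminus i})-\widehat\theta(z^n)\|&\le CK_i,\label{eq:size}\\
\|\widehat\theta(z^{n\setminus i})-\widetilde\theta^{(i)}\|&\le CK_i^3\xi_i^2/\sqrt n.\label{eq:error}
\end{align}
\item For every $K\ge1$,
\begin{equation}\label{eq:mse}
E\Big\{\big(\EACV-\mc L(\widehat\theta(z^n))\big)^2\Big\}\le\frac{CK^8\log^2(2T)}{n}+\frac Cn\sum_{i\in[n]}\Pr(K_i>K).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in the appendix. The difficulty is that a deletion is not a small perturbation: the change in~\eqref{eq:size} is of order one, and so is its effect on the prediction at $x_i$. We show that this change is spread over many entries, so that its $\ell_4$ norm is of order $n^{-1/4}$, and that each step preserves this property.

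\begin{corollary}\label{cor:fixed}
Under Assumption~\ref{as:main}, the mean squared error in~\eqref{eq:mse} is at most $C^T/n$.
\end{corollary}
\begin{proof}
By~\eqref{eq:norm} in the appendix, $\|A\|\le C$ with probability at least $1-e^{-n}$. On this event the linear part of each rule in Definition~\ref{def:eacv} has norm at most $C$, since $\|P\circ Q\|\le\|P\|\|Q\|$. Hence $K_i\le C^T$ for all $i$.
\end{proof}

For fixed $T$ the rate cannot be improved, since it is already the minimax rate for estimating the risk of a fixed predictor. The factor $C^T$ is a worst case. If the linearized iteration contracts geometrically from some point on, then $K_i$ stays bounded and the length enters~\eqref{eq:mse} only through its logarithm.

\section{Tuning the Regularization Parameters}\label{sec:tuning}
We now give each feature its own hyperparameter $\lambda_j\ge0$, and let
\begin{equation}\label{eq:inner}
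\widehat\theta_\lambda=\arg\min_\theta\ \sum_{i\in[n]}\ell(y_i,x_i^\top\theta)+\frac\kappa2\|\theta\|^2+\sum_{j\in[p]}\lambda_jr(\theta_j),
\end{equation}
where $\ell(y,\cdot)$ and $r$ are smooth and convex. Write $\rho_i=\ell(y_i,\cdot)$ and $\rho_{n+j}=\lambda_jr$. Let $u=A\widehat\theta_\lambda$, let $P$ be as in~\eqref{eq:PQ} with $d_k=\rho_k''(u_k)$, and let $h=\diag P$. The ordinary ALOOCV criterion is
\[
\ACV_\lambda=\frac1n\sum_{i\in[n]}\chi_i(u_i,h_i),\qquad
\chi_i(u,h)\triangleq\rho_i\Big(u+\frac{h\rho_i'(u)}{1-h\rho_i''(u)}\Big).
\]
Its gradient was computed in~\cite{Burn}. We need it in the following form.

\begin{lemma}\label{lem:grad}
Let $b$ and $c$ have sample entries $\partial_h\chi_i$ and $\partial_u\chi_i$, and zero feature entries. Put $s=\diag(P\diag(b)P)$ and $v=P(c-\rho'''(u)\circ s)$. Then $g(\lambda)\triangleq n\nabla_\lambda\ACV_\lambda$ has entries
\[
g_j=-r'(u_{n+j})\,v_{n+j}-r''(u_{n+j})\,s_{n+j}.
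\]
\end{lemma}

To keep the penalties nonnegative we write $\lambda=\pi(\mu)$ entrywise, for a smooth map $\pi:\R\to[0,L]$. Where $\pi$ is the identity, Algorithm~\ref{alg} performs plain gradient descent. For ridge regression its update is then exactly that of~\cite[Algorithm 1]{BRST}. For other losses, that paper approximates the gradient of LOOCV, whereas we use the exact gradient of ALOOCV.

\begin{algorithm}[h]
\caption{Gradient descent on ALOOCV with end-to-end validation}\label{alg}
\begin{algorithmic}
\STATE Fix $\mu^0\in\R^p$ and step sizes $\alpha_t\in[0,L]$, and set $\dot\mu^0=0$ for every $i$
\FOR{$t=0,\dots,T$}
\STATE set $\lambda^t=\pi(\mu^t)$, fit $\theta^t=\widehat\theta_{\lambda^t}$, and compute $u,h,s,v$
\STATE set $\mu^{t+1}=\mu^t-\alpha_tg(\lambda^t)$
\STATE compute $\dot u,\dot h,\dot s,\dot v,\dot\mu^{t+1}$ for all $i$ by Definition~\ref{def:eacv}, and record the estimate $\EACV_t$ for $\theta^t$
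\ENDFOR
\STATE return $\theta^{\hat t}$, where $\hat t$ minimizes $\EACV_t$
\end{algorithmic}
\end{algorithm}

One iteration consists of five pipeline steps. The vector $u$ is a fit, $h$ and $s$ are leverage steps, $v$ is a fit with scores $\varphi_k(v)=d_kv-c_k+\rho_k'''(u_k)s_k$, and the update of $\mu$ is entrywise. Hyperparameters shared by groups of features would add a mixing step. Formula~\eqref{eq:dotfit} becomes
\[
\widetilde\theta^{(i)}=\theta^t+H_i^{-1}x_i\rho_i'(u_i)-H_i^{-1}\big(r'(\theta^t)\circ\pi'(\mu^t)\circ\dot\mu^t\big).
\]
The first correction is the Newton step of~\cite{BRST}. The second undoes the effect that sample $i$ has had on the penalties.

These steps involve unbounded functions, so we state the guarantee on an event that the learner can check. For $\beta\ge1$, let $\mc E_\beta$ be the event that $\|X\|$, the labels, and all entries of $u,h,s,v$ in all iterations are at most $\beta$ in absolute value.

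\begin{assumption}\label{as:tuning}
Parts (a) and (c) of Assumption~\ref{as:main} hold, $\kappa\ge1/L$, and $\pi$ is $C^2$ with $|\pi'|,|\pi''|\le L$. The functions $\ell(y,\cdot)$ and $r$ are convex and $C^5$. Their derivatives of orders one to five at $u$ are bounded by $L(1+|y|+|u|)^2$ and $L(1+|u|)^2$, respectively.
\end{assumption}

This includes the squared and logistic losses, with ridge or smoothed $\ell_1$ penalties.

\begin{theorem}\label{thm:tuning}
Let Assumption~\ref{as:tuning} hold, and let $C$ now be bounded by a universal power of $L\beta$. Then
\begin{equation}\label{eq:tuning}
E\Big\{\mathbf 1_{\mc E_\beta}\max_{t\le T}\big(\EACV_t-\mc L(\theta^t)\big)^2\Big\}\le\frac{C(T+1)^{10}}{n}\prod_{t<T}(1+C\alpha_t)^8 .
\end{equation}
The same bound holds for $E\{\mathbf 1_{\mc E_\beta}(\mc L(\theta^{\hat t})-\min_{t\le T}\mc L(\theta^t))^2\}$. Moreover, for any $T\ge1$, the bound~\eqref{eq:mse} holds for $\theta^T$ with $C\Pr(\mc E_\beta^c)$ added to its right side.
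\end{theorem}

The number of hyperparameters does not appear in~\eqref{eq:tuning}. If $\beta$ is a power of $\log n$ and $T=o(\log n/\log\log n)$, the error on $\mc E_\beta$ is $n^{-1/2+o(1)}$. For much longer runs with steps of constant size, the theorem is useful only when the amplification is moderate, and we do not prove that it always is. We also do not treat nonsmooth penalties or the case $\kappa=0$.

\section{Ridge Regression with One Penalty per Feature}
We analyze the model behind the first experiment of~\cite{BRST}. Let
\[
x\sim\mc N(0,I_p/n),\qquad y=x^\top\theta^*+\epsilon,\qquad \epsilon\sim\mc N(0,\sigma^2),
\]
with $\epsilon$ independent of $x$, $\sigma>0$ and $p/n\to\gamma\in(0,\infty)$. The vector $\theta^*$ is deterministic with uniformly bounded entries, and
\[
\frac1p\sum_j(\theta_j^*)^2\to m_2>0,\qquad \frac1p\sum_j(\theta_j^*)^4\to m_4,\qquad \Delta_4\triangleq m_4-3m_2^2 .
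\]
Take $\ell(y,u)=\psi(y,u)=\frac12(y-u)^2$ and $r(u)=\frac12u^2$. Then $\ACV_\lambda$ equals the exact LOOCV criterion $\CV_\lambda$. The asymptotically best common ridge penalty is $\omega=\sigma^2/m_2$; see, e.g.,~\cite{DW}. We start there. That is, we fix $\kappa<\omega$, take $\pi$ to be the identity near $\omega-\kappa$, and set $\mu_j^0=\omega-\kappa$.

Let $\varsigma$ follow the Marchenko--Pastur law, which is the limiting spectral distribution of $X^\top X$. Define
\[
q_k=E\frac{\varsigma}{(\varsigma+\omega)^k},\qquad \nu=1-\gamma q_1,\qquad
c_1=\frac{\gamma\omega^2q_1^2q_2^2}{\nu^4},\qquad c_2=\frac{\gamma\sigma^4(q_1q_3+q_2^2)}{\nu^4}.
\]

\begin{theorem}\label{thm:slope}
Both $\mc L(\theta^0)$ and $\CV_{\lambda^0}$ converge in probability to $\mc L_0=\sigma^2/(2\nu)$. There is a constant $c_3$ such that, for each fixed first step size $\alpha\in(0,1]$, with probability tending to one,
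\begin{align*}
\big|\mc L(\theta^1)-\mc L_0+c_1\Delta_4\,\alpha\big|&\le c_3\alpha^2,\\
\big|\CV_{\lambda^1}-\mc L_0+(c_1\Delta_4+c_2)\,\alpha\big|&\le c_3\alpha^2 .
\end{align*}
The numbers $c_1$, $c_2$ and $c_1\Delta_4+c_2$ are all positive.
\end{theorem}

After one small step, LOOCV is too low by about $c_2\alpha$. This bias does not vanish as $n$ grows, and it is the same for all signals of a given norm. If four fifths of the coefficients are zero, as in~\cite{BRST}, then $m_4\ge5m_2^2$, and the step does improve on the best common penalty. If the coefficients are $\pm1$, then $\Delta_4=-2$, and the risk rises while LOOCV falls.

In this model the event $\mc E_\beta$ holds with high probability for a polylogarithmic $\beta$, which gives an unconditional guarantee.

\begin{theorem}\label{thm:ridge}
For every fixed $T$ and fixed step sizes, there is a constant $c$ such that
\[
\max_{t\le T}\big|\EACV_t-\mc L(\theta^t)\big|=O_p\Big(\frac{\log^cn}{\sqrt n}\Big).
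\]
\end{theorem}

In particular, take $T=1$, a small step size and $\Delta_4\ne0$. With probability tending to one, Algorithm~\ref{alg} keeps the step exactly when $\Delta_4>0$, whereas selection by LOOCV keeps it in both cases.

\newpage
\appendix
\section*{Appendix}

We first record that
\begin{equation}\label{eq:norm}
\Pr(\|A\|\le C)\ge1-e^{-n}.
\end{equation}
Indeed, $\|Ex\|\le C/\sqrt n$, so $\|EX\|\le C$. For a unit vector $w\in\R^n$, the vector $(X-EX)^\top w$ is centered and sub-Gaussian with variance proxy $C\Sigma$. By~\cite{HKZ}, its squared norm is at most $C(\tr\Sigma+t\|\Sigma\|)$ with probability at least $1-e^{-t}$. Take $t=3n$ and a union bound over a $\frac12$-net of size at most $5^n$.

\medskip
\noindent{\bf Notation for one deletion.}
Fix $i$ and suppose that $\|A\|\le C$. Remove entry $i$ from all vectors, and let $A_-$ be $A$ without row $i$. Bars denote quantities of the deleted run. Consider one step, and let
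\[
\delta=\bar o-o,\qquad \delta_{\rm in}=\bar\zeta-\zeta
\]
be the true changes of its output and of its stacked inputs.

Write the rule of Definition~\ref{def:eacv} as $\dot o=J\dot\zeta+w$. Here $w=\varphi_iA_-H_i^{-1}x_i$ for a fit, and $w=0$ otherwise. Let $\bar J$ be the Jacobian of the deleted step at $\bar\zeta$. For a fit or a leverage step, let $\bar H$ be the Hessian of the deleted step, namely $\kappa I+A_-^\top\diag(\bar\varphi')A_-$ or $\kappa I+A_-^\top\bar DA_-$, and put
\[
g_1=A_-\bar H^{-1}x_i .
\]
For a leverage step put also $g_2=\bar P\bar Bg_1$. These vectors are zero when not defined. Finally, let $\bar w=\varphi_ig_1$ for a fit and $\bar w=0$ otherwise, where $\varphi_i$ is the score of sample $i$ in the full run.

\begin{lemma}\label{lem:step}
Let $m=\|\delta_{\rm in}\|_4+\|g_1\|_4+\|g_2\|_4$ and $l=\bar J\delta_{\rm in}+\bar w$. Then $\|\bar J\|\le C$, $\|w\|\le C$, and
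\begin{align}
\|\delta-l\|&\le C(m+\|l\|_4)^2,\label{eq:s1}\\
\|\delta-J\delta_{\rm in}-w\|&\le C(m+\|\delta\|_4)^2,\label{eq:s2}\\
\|J-\bar J\|&\le C(m+\|\delta\|_4).\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
We use $\|v\circ v'\|\le\|v\|_4\|v'\|_4$ and $\|v\|_\infty\le\|v\|_4\le\|v\|$ throughout. Here $O(a)$ denotes a vector of Euclidean norm at most $Ca$. For mixing, the three left sides vanish. For an entrywise map, the claims are Taylor's theorem applied to each entry.

\smallskip
\emph{Fit.} Let $F(\theta;\zeta)$ be the left side of~\eqref{eq:fit} without the term $k=i$. Then
\[
F(\bar\theta;\bar\zeta)=0,\qquad F(\theta;\zeta)=-\varphi_ix_i .
\]
At any point, the first-order expansion of $F$ in a direction $(\Delta,\delta')$ has remainder $O((\|A_-\Delta\|_4+\|\delta'\|_4)^2)$. Expand $F(\bar\theta;\bar\zeta)$ at $(\theta;\zeta)$ and multiply by $A_-H_i^{-1}$, whose norm is at most $C$. Since $\delta=A_-(\bar\theta-\theta)$, this gives~\eqref{eq:s2}.

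Next let
\[
\Delta=\bar H^{-1}\Big(\varphi_ix_i-\sum_{k\ne i}a_k\nabla_\zeta\bar\varphi_k^\top\delta_{{\rm in},k}\Big),
\]
so that $l=A_-\Delta$. Expansion at $(\bar\theta;\bar\zeta)$ gives
\[
F(\bar\theta-\Delta;\zeta)=-\varphi_ix_i+O\big((m+\|l\|_4)^2\big)=F(\theta;\zeta)+O\big((m+\|l\|_4)^2\big).
\]
The map $F(\cdot;\zeta)$ is $\kappa$-strongly monotone. Hence $\bar\theta-\theta-\Delta=O((m+\|l\|_4)^2)$, which gives~\eqref{eq:s1}.

Finally, $J$ is $-A_-H_i^{-1}A_-^\top$ composed with entrywise multiplication by $\nabla_\zeta\varphi_k^\top$, and $\bar J$ has the same form with barred coefficients. The coefficients are bounded, and the two sets differ by at most $C(\|\delta_{\rm in}\|_\infty+\|\delta\|_\infty)$ in each entry. This gives $\|\bar J\|\le C$ and~\eqref{eq:s3}. The bound on $w$ follows from $|\varphi_i|\le L$.

\smallskip
\emph{Leverage.} Let $\Phi$ be the deleted step as a function of its inputs. We first bound its derivatives. Differentiate the deleted version of~\eqref{eq:PQ}, using $\mathrm dP=-P(\mathrm dD)P$. The derivative in a direction $v$ is a sum of a bounded number of products. Each product has one diagonal factor with entries at most $C\|v_k\|$, and its other factors have norm at most $C$. In the second derivative in directions $v,v'$, each product has either two such diagonal factors, or one with entries at most $C\|v_k\|\|v_k'\|$. The Euclidean norm of the diagonal of a matrix is at most its Frobenius norm. H\"older's inequality for Schatten norms therefore gives, at every point,
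\begin{equation}\label{eq:Phi}
\|\nabla\Phi\|\le C,\qquad \|\nabla^2\Phi[v,v']\|\le C\min\{\|v\|_4\|v'\|_4,\ \|v\|_\infty\|v'\|\}.
\end{equation}

We now compare the full step with $\Phi$ at the same inputs $\zeta$. Let $H_0=\kappa I+A_-^\top DA_-$, $P_0=A_-H_0^{-1}A_-^\top$ and $Q_0=P_0BP_0$. Put $g_1'=A_-H_0^{-1}x_i$ and $g_2'=P_0Bg_1'$. The resolvent identity gives
\begin{align*}
g_1'-g_1&=P_0(\bar D-D)g_1=O(m^2),\\
g_2'-g_2&=P_0B(g_1'-g_1)+P_0(B-\bar B)g_1+P_0(\bar D-D)g_2=O(m^2).
\end{align*}
Both $g_1'$ and $g_2'$ have Euclidean norm at most $C$, so their $\ell_4$ norms are at most $C\min\{m,1\}$.

Let $P_1$ and $Q_1$ be the matrices $P$ and $Q$ of the full run without row and column $i$, and let $\tau=(1+d_ix_i^\top H_0^{-1}x_i)^{-1}\in(0,1]$. By the Sherman--Morrison formula,
\[
P_1=P_0-\tau d_i\,g_1'g_1'^\top,\qquad Q_1=P_1BP_1+\tau^2b_i\,g_1'g_1'^\top .
\]
Thus $P_1-P_0$ and $Q_1-Q_0$ are combinations of the matrices $g_a'g_b'^\top$, $a,b\in\{1,2\}$, with coefficients at most $C$. Taking diagonals,
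\begin{equation}\label{eq:lev1}
o=\Phi(\zeta)+O(m^2).
\end{equation}
The operators $J$ and $\nabla\Phi(\zeta)$ are both given by~\eqref{eq:dotlev}, with $(P_1,Q_1)$ and $(P_0,Q_0)$ respectively. The Hadamard products in the two formulas differ by a bounded number of terms
\[
(g_a'g_b'^\top)\circ M=\diag(g_a')\,M\diag(g_b'),\qquad \|M\|\le C .
\]
Consequently,
\begin{equation}\label{eq:lev2}
\|J-\nabla\Phi(\zeta)\|\le Cm,\qquad (J-\nabla\Phi(\zeta))\delta_{\rm in}=O(m^2).
\end{equation}
By~\eqref{eq:lev1}, $\delta=\Phi(\bar\zeta)-\Phi(\zeta)+O(m^2)$. Expanding at $\bar\zeta$ with~\eqref{eq:Phi} gives~\eqref{eq:s1}. Expanding at $\zeta$ and using~\eqref{eq:lev2} gives~\eqref{eq:s2}. Lastly, \eqref{eq:Phi} gives $\|\nabla\Phi(\zeta)-\bar J\|\le C\|\delta_{\rm in}\|_\infty$, and~\eqref{eq:s3} follows from~\eqref{eq:lev2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We restore the step index as a superscript. Collect the operators $J^t$ and $\bar J^t$ into strictly lower triangular block matrices $\mc J$ and $\bar{\mc J}$. Then $R=(I-\mc J)^{-1}$, and we put $\bar R=(I-\bar{\mc J})^{-1}$. By the sum of a block row we mean the sum of the operator norms of its blocks. The largest row sum is a submultiplicative norm, and its value for $R$ is $K_i$.

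\smallskip
\emph{The random input.} Consider the matrices $\bar R_{ts}A_-(\bar H^s)^{-1}$ for $s\le t$ and $\bar P^t\bar B^tA_-(\bar H^t)^{-1}$, whenever they are defined. There are at most $2T^2$ of them, and all are independent of $z_i$. Let $\xi_i$ be the smallest number, at least one, such that each of these matrices $M$ satisfies
\[
\|Mx_i\|_4\le\varepsilon\|M\|,\qquad \varepsilon\triangleq\xi_in^{-1/4}.
\]
For a fixed $M$ with rows $M_k^\top$ and for $q\ge4$, Minkowski's inequality gives
\[
\big(E\|Mx_i\|_4^q\big)^{4/q}\le Cq^2\sum_k(M_k^\top\Sigma M_k)^2\le Cq^2\|M\|^4\|\Sigma\|\tr\Sigma\le\frac{Cq^2\|M\|^4}{n}.
\]
Condition on $z^{n\setminus i}$, bound the maximum of $q$-th powers by their sum, and take $q=4+\log(2T^2)$. This yields $E\xi_i^4\le C\log^2(2T)$. The rest of the argument is deterministic on the event~\eqref{eq:norm}.

\smallskip
\emph{The changes are small in $\ell_4$.} Let $\eta=C_1K_i\varepsilon$ and $e^t=\delta^t-l^t$. We claim that, for suitable constants $C_1,C_2\ge1$ and all $t$,
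\begin{equation}\label{eq:ind}
\|\delta^t\|_4\le\eta,\qquad \|e^t\|\le C_2\eta^2,\qquad \sum_{s\le t}\|\bar R_{ts}\|\le2K_i .
\end{equation}
The constants $C$ in this paragraph and the next do not depend on $C_1$ or $C_2$. Once $C_1$ and $C_2$ are chosen, the hypothesis on $K_i^2\xi_i$ makes $K_i\eta$ smaller than any prescribed negative power of $L$.

Suppose that~\eqref{eq:ind} holds before step $t$. Since $\bar R=I+\bar{\mc J}\bar R$, row $t$ of $\bar R$ has sum at most $CK_i$. The identity $\delta=\bar{\mc J}\delta+\bar w+e$ gives
\[
l^t=\sum_{s\le t}\bar R_{ts}\bar w^s+\sum_{s<t}\bar R_{ts}e^s .
\]
Each nonzero $\bar R_{ts}\bar w^s$ is a scalar of size at most $L$ times $\bar R_{ts}A_-(\bar H^s)^{-1}x_i$. The scalar depends on $z_i$, but only its size matters. Hence
\[
\|l^t\|_4\le CK_i\varepsilon+CC_2K_i\eta^2\le\eta/2,
\]
provided $C_1\ge4C$ and $K_i\eta$ is small. At step $t$ we also have $m\le C\eta$. So~\eqref{eq:s1} gives $\|e^t\|\le C\eta^2$, and we take this $C$ as $C_2$. Then $\|\delta^t\|_4\le\eta/2+C_2\eta^2\le\eta$. By~\eqref{eq:s3}, the first $t$ rows of $\bar{\mc J}-\mc J$ now have sums at most $C\eta\le1/(2K_i)$. The identity $\bar R=R+R(\bar{\mc J}-\mc J)\bar R$, restricted to the first $t$ steps, shows that the row sums of $\bar R$ there are at most $2K_i$. This proves~\eqref{eq:ind}.

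\smallskip
\emph{Conclusion.} By~\eqref{eq:s2} and~\eqref{eq:ind}, every block of $\delta-\mc J\delta-w$ has norm at most $C\eta^2$. Since $\dot o=Rw$,
\[
\|\delta^T-\dot o^T\|\le CK_i\eta^2\le CK_i^3\xi_i^2/\sqrt n,\qquad \|\dot o^T\|\le CK_i .
\]
The feature entries of $\delta^T$ and $\dot o^T$ are $\widehat\theta(z^{n\setminus i})-\widehat\theta(z^n)$ and $\widetilde\theta^{(i)}-\widehat\theta(z^n)$. This proves~\eqref{eq:error}, and~\eqref{eq:size} follows because $\eta\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write $\widehat\theta=\widehat\theta(z^n)$ and $\bar\theta_i=\widehat\theta(z^{n\setminus i})$. Consider the metric $\mathsf d(\theta,\theta')=\min\{1,\|\theta-\theta'\|/\sqrt n\}$. By Assumption~\ref{as:main}, for fixed $\theta$ and $\theta'$,
\begin{equation}\label{eq:lip}
E\big\{(\psi(y,x^\top\theta)-\psi(y,x^\top\theta'))^2\big\}\le C\,\mathsf d(\theta,\theta')^2 .
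\end{equation}
Let $S_i=\mathsf d(\widehat\theta,\bar\theta_i)+\min\{1,|x_i^\top(\widetilde\theta^{(i)}-\bar\theta_i)|\}$, so that $S_i\le2$. On the event~\eqref{eq:norm}, if $K_i\le K$, then $S_i\le CK^4\xi_i^2/\sqrt n$. This follows from part (a) when $K^2\xi_i\le n^{1/4}/C$, and from $S_i\le2$ otherwise. Therefore
\begin{equation}\label{eq:S}
ES_i^2\le CK^8\log^2(2T)/n+4\Pr(K_i>K).
\end{equation}
Let $Y_i=\psi(y_i,x_i^\top\bar\theta_i)-\mc L(\bar\theta_i)$. By~\eqref{eq:lip},
\begin{equation}\label{eq:split}
|\EACV-\mc L(\widehat\theta)|\le\Big|\frac1n\sum_iY_i\Big|+\frac Cn\sum_iS_i .
\end{equation}
Let $E_j$ denote integration over $z_j$. Since $E_iY_i=0$, for $i\ne j$ we have the standard covariance identity (see, e.g.,~\cite{ZRM})
\[
E\{Y_iY_j\}=E\{(Y_i-E_jY_i)(Y_j-E_iY_j)\}.
\]
Let primes denote quantities computed after replacing $z_j$ by an independent copy. The pair $(\bar\theta_i,\bar\theta_i')$ is independent of $z_i$, so~\eqref{eq:lip} gives $E(Y_i-E_jY_i)^2\le CE\,\mathsf d(\bar\theta_i,\bar\theta_i')^2$. Moreover $\bar\theta_j'=\bar\theta_j$. The triangle inequality through $\widehat\theta$, $\bar\theta_j$ and $\widehat\theta'$ thus gives $\mathsf d(\bar\theta_i,\bar\theta_i')\le S_i+S_j+S_j'+S_i'$. It follows that $E\{Y_iY_j\}\le C(ES_i^2+ES_j^2)$. Together with $|Y_i|\le2L$, \eqref{eq:S} and~\eqref{eq:split}, this proves~\eqref{eq:mse}.
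\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Let $k=n+j$, let $\widehat e_k$ be the $k$-th unit vector, and let $\partial$ denote the derivative in $\lambda_j$. Differentiating the optimality condition of~\eqref{eq:inner} and the definitions of $d$ and $h$ gives
\[
\partial u=-r'(u_k)P\widehat e_k,\qquad \partial d=r''(u_k)\widehat e_k+\rho'''(u)\circ\partial u,\qquad \partial h=-(P\circ P)\partial d .
\]
Since $s=(P\circ P)b$, we obtain
\[
g_j=c^\top\partial u+b^\top\partial h=(c-\rho'''(u)\circ s)^\top\partial u-r''(u_k)s_k=-r'(u_k)v_k-r''(u_k)s_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuning}]
We construct a pipeline that satisfies Assumption~\ref{as:main} and agrees with the algorithm on $\mc E_\beta$. On this event,
\[
1-d_ih_i=(1+d_ix_i^\top H_i^{-1}x_i)^{-1}\ge1/C .
\]
Make three changes to the functions that define the five steps.
\begin{itemize}
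\item Pass each argument $u_k,h_k,s_k,v_k$ through a smooth nondecreasing map that is the identity on $[-2\beta,2\beta]$, is bounded by $3\beta$, and has its first two derivatives bounded by a universal constant.
\item In the formulas for $b_i$ and $c_i$, replace the reciprocal of $1-d_ih_i$ by a smooth function of $1-d_ih_i$ that agrees with it above $1/(2C)$ and is bounded, with two derivatives, by a power of $C$.
\item If $|y_i|>\beta$, replace all functions with index $i$ by zero.
\end{itemize}
The scores remain nondecreasing and the $d_k$ remain nonnegative, because $\ell$ and $r$ are convex and $\pi\ge0$. The functions involve at most three derivatives of $\ell$ and $r$. By Assumption~\ref{as:tuning}, the new pipeline therefore satisfies Assumption~\ref{as:main} with $L$ replaced by a universal power of $L\beta$.

On $\mc E_\beta$, the new functions equal the old ones near all arguments at which the run evaluates them. Since~\eqref{eq:fit} has a unique solution, the two runs coincide. So do their estimates $\EACV_t$ and their amplifications, which are computed from the full run alone. The last claim of the theorem now follows from~\eqref{eq:mse} and the boundedness of $\psi$.

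For~\eqref{eq:tuning}, consider the new pipeline on the event~\eqref{eq:norm}. A vector added at one step changes the remaining dotted vectors of that iteration by at most $C$ times its norm. Each later iteration $t$ applies an operator of norm at most $1+C\alpha_t$ to the change in $\dot\mu^t$, and its other dotted vectors change by at most $C$ times as much as $\dot\mu^t$. Hence
\begin{equation}\label{eq:Kbound}
K_i\le C(T+1)\prod_{t<T}(1+C\alpha_t).
\end{equation}
Apply~\eqref{eq:mse} with this value of $K$ to the pipeline that ends with $\theta^t$, and sum over $t\le T$. This gives~\eqref{eq:tuning}. Finally, $\mc L(\theta^{\hat t})-\min_t\mc L(\theta^t)\le2\max_t|\EACV_t-\mc L(\theta^t)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slope}]
In this proof, constants may depend on the model but not on $n$ or $\alpha$. Limits are in probability, and inequalities hold with probability tending to one. Write $|v|_q=n^{-1/q}\|v\|_q$ and $\langle v,v'\rangle=v^\top v'/n$.

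\smallskip
\emph{A spectral identity.} Let $m=E(\varsigma+\omega)^{-1}$. The Marchenko--Pastur equation~\cite{BS} reads $1/m=\omega+1/(1+\gamma m)$. As $q_1=1-\omega m$, it implies $\nu=1/(1+\gamma m)>0$. Differentiating the equation in $\omega$ and using $\gamma m\nu=1-\nu$ gives $(\omega+\nu^2)E(\varsigma+\omega)^{-2}=m$. Since $q_2=m-\omega E(\varsigma+\omega)^{-2}$,
\begin{equation}\label{eq:MP}
E(\varsigma+\omega)^{-2}=q_2/\nu^2 .
\end{equation}

\emph{Moments at the starting point.} Let $G=(X^\top X+\omega I)^{-1}$, let $\epsilon$ be the noise vector, and put
\[
U=\theta^0,\qquad V=G\theta^0,\qquad W=G(\theta^0-\theta^*),\qquad e=y-X\theta^0 .
\]
We have $\theta^0-\theta^*=G(X^\top\epsilon-\omega\theta^*)$ and $e=\omega(XX^\top+\omega I)^{-1}y$. For continuous $f$, rotation invariance gives $p^{-1}\theta^{*\top}f(X^\top X)\theta^*\to m_2Ef(\varsigma)$. Quadratic forms in $\epsilon$ concentrate around their traces, and cross terms vanish. Using $\sigma^2=\omega m_2$, we get
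\begin{equation}\label{eq:second}
\tfrac1p\big(U^\top U,\ U^\top V,\ V^\top V,\ U^\top W,\ V^\top W\big)\to(m_2q_1,\ m_2q_2,\ m_2q_3,\ 0,\ 0).
\end{equation}
In the same way, $|e|_2^2\to\sigma^2\nu$ and $\mc L(\theta^0)=\frac12(\sigma^2+|\theta^0-\theta^*|_2^2)\to\frac12\sigma^2(1+\gamma m)=\mc L_0$. The coefficients of the projections of $U,V,W$ on $\theta^*$ converge to
\begin{equation}\label{eq:coef}
q_1,\qquad q_2,\qquad -\omega E(\varsigma+\omega)^{-2}=-\omega q_2/\nu^2 ,
\end{equation}
where we used~\eqref{eq:MP}.

The joint law of $(U,V,W)$ is invariant under rotations that fix $\theta^*$. Given their Gram matrix, the components orthogonal to $\theta^*$ are therefore fixed combinations of a uniformly random orthonormal triple, which can be generated from three Gaussian vectors. It follows that $|U|_8,|V|_8,|W|_8\le C$ and $\|U\|_\infty\le C\sqrt{\log n}$. It also follows that the empirical fourth moments of $(U_j,V_j,W_j)$ converge to those of a multiple of $\theta_j^*$, with coefficients~\eqref{eq:coef}, plus an independent centered Gaussian vector. Such a moment equals the value that Wick's formula assigns to the second moments, plus $\Delta_4$ times the product of the four coefficients. By~\eqref{eq:second},
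\begin{align}
\tfrac1p\textstyle\sum_j(U_jV_j-m_2q_2)^2&\to m_2^2(q_1q_3+q_2^2)+\Delta_4q_1^2q_2^2,\label{eq:f1}\\
\tfrac1p\textstyle\sum_j(U_jV_j-m_2q_2)U_jW_j&\to-\Delta_4\,\omega q_1^2q_2^2/\nu^2.\label{eq:f2}
\end{align}
The law of $(X,\epsilon)$ is also invariant under rotations of $\R^n$. Hence $|e|_4\le C$ and $\|e\|_\infty\le C\sqrt{\log n}$. By concentration on the sphere, the diagonal entries of $XGX^\top$ and of $XG^2X^\top$ all lie within $C\sqrt{\log n/n}$ of their respective averages, which tend to $1-\nu$ and $\gamma q_2$. Writing $h=\diag(XGX^\top)$, we conclude that
\[
\CV_{\lambda^0}=\frac1{2n}\sum_i\frac{e_i^2}{(1-h_i)^2}\to\mc L_0 .
\]

\emph{The two gradients.} At $\lambda^0$, the gradient of $n\mc L(\widehat\theta_\lambda)$ is $-U\circ W$. By Lemma~\ref{lem:grad}, that of $n\CV_\lambda$ is $g=U\circ\widetilde V-\diag Z$, where
\[
\widetilde V=GX^\top\frac{e}{(1-h)^2},\qquad Z=GX^\top\diag\Big(\frac{e^2}{(1-h)^3}\Big)XG ,
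\]
with entrywise powers and quotients. Let $\nu_n$ be the average of the $1-h_i$. Since $X^\top e=\omega U$, we have $|\widetilde V-\omega\nu_n^{-2}V|_2\le C\sqrt{\log n/n}$. The matrix $Z$ has norm at most $C\log n$, and its law is invariant under conjugation by rotations that fix $\theta^*$. Each coordinate vector has a component $O(n^{-1/2})$ along $\theta^*$. So, again by concentration on the sphere, the $Z_{jj}$ are uniformly within $o_p(1)$ of $p^{-1}\tr Z\to\sigma^2q_2/\nu^2$. Altogether,
\[
|g-g^\circ|_2\to0,\qquad g_j^\circ\triangleq\omega\nu^{-2}(U_jV_j-m_2q_2).
\]
By~\eqref{eq:f1} and~\eqref{eq:f2},
\begin{equation}\label{eq:slopes}
\langle g^\circ,g^\circ\rangle\to c_1\Delta_4+c_2,\qquad \langle g^\circ,-U\circ W\rangle\to c_1\Delta_4 .
\end{equation}
The first limit is positive because $\Delta_4\ge-2m_2^2$, $q_1q_3\ge q_2^2>0$ and $q_1<1$.

\smallskip
\emph{A step of fixed size.} Let $\delta=\lambda^1-\lambda^0=\pi(\mu^0-\alpha g)-\mu^0$. As $\pi$ is bounded and Lipschitz, replacing $g$ by $g^\circ$ changes $\delta$ by $o_p(1)$ in both $|\cdot|_2$ and $|\cdot|_4$. Since $|g^\circ|_4\le C$, we get
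\begin{equation}\label{eq:delta}
\|\delta\|_\infty\le C,\qquad |\delta|_4\le C\alpha,\qquad |\delta+\alpha g^\circ|_2\le C\alpha^2 .
\end{equation}
In view of~\eqref{eq:slopes} and~\eqref{eq:delta}, it suffices to show that both criteria differ from their first-order expansions in $\delta$ by at most $C\alpha^2$.

Let $G_1=(X^\top X+\omega I+\diag\delta)^{-1}$, so that $\|G_1\|\le1/\kappa$. Then
\[
\theta^1-\theta^0=-G_1(\delta\circ U)=-G(\delta\circ U)+G\diag(\delta)\,G_1(\delta\circ U),
\]
and $|\theta^1-\theta^0|_2\le C\alpha$. The remainder for the risk is
\[
\langle\delta\circ W,G_1(\delta\circ U)\rangle+\tfrac12|\theta^1-\theta^0|_2^2=O(\alpha^2).
\]
For LOOCV, let $\delta e$ and $\delta h$ be the changes in $e$ and $h$. We have $|\delta e|_2\le C\alpha$. Also $\delta h=-\diag(XG\diag(\delta)G_1X^\top)$, so $|\delta h|_4\le C\alpha$ by comparison with the Schatten $4$-norm. The numbers $1-h_i$ stay above a positive constant. Expanding $e_i^2/(2(1-h_i)^2)$ to first order in $(\delta e_i,\delta h_i)$ thus leaves an error of at most $C(\delta e_i^2+e_i^2\,\delta h_i^2)$, whose average is $O(\alpha^2)$.

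It remains to linearize $\delta e$ and $\delta h$ in $\delta$. The first contributes $-\langle\delta\circ\widetilde V,G_1(\delta\circ U)\rangle=O(\alpha^2)$. The second contributes the inner product of $e^2/(1-h)^3$ with $\diag(XG\diag(\delta)G\diag(\delta)G_1X^\top)$. By H\"older's inequality for Schatten norms, this is at most $C|e|_4^2|\delta|_4^2=O(\alpha^2)$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Write $Y\prec a$ if $|Y|\le a\log^cn$ for some constant $c$, outside an event whose probability decays faster than every power of $n$. This relation is preserved by union bounds over polynomially many indices. We first show that all entries in the run are $\prec1$. In this model,
\[
P=\begin{pmatrix}I_n&0\\0&0\end{pmatrix}+M^{-1},\qquad M=\begin{pmatrix}-I_n&X\\X^\top&\Lambda\end{pmatrix},\qquad \Lambda=\kappa I+\diag\lambda .
\]
Changing the sign of the first block row of $M$ gives a matrix with symmetric part at least $\min\{1,\kappa\}I$. So $M^{-1}$ is bounded for every $X$. Moreover $u-Aθ^*$ equals $P$ applied to the stacked vector $(\epsilon,-\Lambda\theta^*)$. If we use $u-A\theta^*$ in place of $u$, then $X$ enters the run only through the operations $M^{-1}c$, $\diag P$ and $\diag(PBP)$. All other operations are entrywise maps that depend on $\epsilon$ and $\theta^*$. Their values and derivatives grow polynomially, as long as the denominators $1-h_i\ge\kappa/(\kappa+\|X\|^2)$ are bounded below.

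For $k\in[N]$, let $m_k$ be column $k$ of $M$ with its diagonal entry set to zero. It consists of one row or one column of $X$, padded with zeros. Let the superscript $(k)$ denote the run in which this row or column of $X$ is replaced by zeros, with the same $\epsilon$ and $\theta^*$. That run is independent of $m_k$. We prove by induction over the operations that each computed vector $o$ satisfies
\begin{equation}\label{eq:deloc}
\|o\|_\infty\prec1,\qquad \max_k\|o-o^{(k)}\|\prec1 .
\end{equation}
Entrywise maps preserve~\eqref{eq:deloc}. So do the two diagonal operations, because $\|P-P^{(k)}\|_F\le C\|M-M^{(k)}\|_F\prec1$.

Now let $o=M^{-1}c$, where $c$ and $\lambda$ satisfy~\eqref{eq:deloc}. Let $M'$ have the off-diagonal part of $M^{(k)}$ and the diagonal of $M$, and let $o'=M'^{-1}c$. Then $\|o'\|\prec\sqrt n$, and $M^{(k)}-M'$ is diagonal with Frobenius norm $\prec1$. Block inversion gives
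\begin{equation}\label{eq:schur}
o_k=(M^{-1})_{kk}(c_k-m_k^\top o'),\qquad o_j-o_j'=-o_k(M'^{-1}m_k)_j\quad(j\ne k).
\end{equation}
Put $f=(M^{(k)})^{-1}m_k$. By independence, $\|f\|_\infty\prec n^{-1/2}$ and $f^\top c^{(k)}\prec1$. Therefore
\[
m_k^\top o'=f^\top c^{(k)}+f^\top(c-c^{(k)})+f^\top(M^{(k)}-M')o'\prec1,
\]
since the last term is at most $\|f\|_\infty\|M^{(k)}-M'\|_F\|o'\|$. As $k$ is arbitrary, \eqref{eq:schur} gives $\|o\|_\infty\prec1$. Together with $o_k'=c_k/M_{kk}$, it then gives $\|o-o'\|\prec1$, and hence $\|o'\|_\infty\prec1$. Finally,
\[
o'-o^{(k)}=(M^{(k)})^{-1}\big(c-c^{(k)}+(M^{(k)}-M')o'\big)
\]
has norm $\prec1$. This proves~\eqref{eq:deloc}. The labels and the entries of $A\theta^*$ are also $\prec1$, so $\Pr(\mc E_\beta)\to1$ when $\beta$ is a suitable power of $\log n$.

Apply Theorem~\ref{thm:tuning} with the test loss $\min\{\psi,\beta'\}$, where $\beta'$ is a larger power of $\log n$, and with $L$ increased accordingly. The right side of~\eqref{eq:tuning} is then a power of $\log n$ divided by $n$. It remains to remove the truncation. On $\mc E_\beta$, the bounds $\|\dot o\|\le CK_i$ and~\eqref{eq:Kbound} show that all residuals $y_i-x_i^\top\widetilde\theta^{(i)}$ are bounded by a power of $\log n$ that does not depend on $\beta'$. So for large $\beta'$ the truncation does not change $\EACV_t$. On the same event, the residual of $\theta^t$ on a fresh sample is Gaussian with variance $O(\beta^2)$. So the truncation changes $\mc L(\theta^t)$ by $o(1/n)$.
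\end{proof}

\end{document}
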